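# Debiasing without a Bias Model: The Optimal Use of Uniform Data in Recommendation

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommender systems learn from logs that are distorted by selection, exposure, conformity and position. AutoDebias proposed to correct such biases, including unknown ones, with a small set of uniformly sampled ratings. Its guarantee needs a meta model that fits the bias, and a uniform set that grows with that model.

We show that neither is necessary. We consider sparse logs generated from hidden user and item types by an arbitrary bounded mechanism, and assume no relation between this mechanism and the true preferences. The benchmark is the Bayes oracle that knows both. We prove that the set of all predictions this oracle could make, as the preferences vary, can be estimated from the biased log alone, uniformly over all mechanisms. As a result, a single method with $(1+\epsilon)N$ uniform ratings comes within $\epsilon$ of the best guarantee available from $N$ ratings to a method that knows the mechanism. If histories have expected length at most $d$, then $\exp(2\kappa d+O_\epsilon(\sqrt d))$ uniform ratings suffice to come within $\epsilon$ of the oracle, however large the platform is. Here $\kappa$ is the capacity of a Poisson channel, and the constant $2\kappa$ cannot be lowered. The results are asymptotic and information-theoretic; the method is not computationally efficient.

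## 1 Introduction

A recommender system is trained on what its users did, and this differs from what they like. Users choose what to rate, see only what the system displays, and are swayed by public opinion and by rank. Propensity weighting and doubly robust learning [2, 3] correct these effects when they can be modeled. Chen et al. [1] asked for more: one method that handles mixed and unknown biases and needs no manual configuration. Their method, AutoDebias, learns weights and pseudo-labels from a small *uniform* set, collected by showing random items.

Two gaps separate the existing theory from that goal.

- **Dependence on a bias model.** The bounds of [1] assume that the meta model contains the correct debiasing parameters, or they pay for the distance to them. For an unknown bias this distance is uncontrolled.
- **Dependence on platform size.** With a meta model $\Phi$ and $N$ uniform ratings, the bounds contain the term $\sqrt{\log|\Phi|/N}$. A meta model with one parameter per user and item then needs more uniform ratings than there are users.

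It is not obvious that these gaps can be closed, because under an arbitrary bias the log need not say anything about what anyone likes. It does, however, say who resembles whom. The difficulty is to extract all of this information. Each user has only a few interactions, with items that are just as poorly known, so the hidden types cannot be recovered.

Our approach is to estimate a different object. For each possible preference function, consider the prediction matrix of an oracle that knows both this function and the logging mechanism. These matrices form a convex set, which we call the *Bayes set*. It is the ideal meta model, and the biased log turns out to determine it. The uniform data is needed only to select a point in it.

The contributions are as follows.

- **Universality.** The Bayes set can be estimated from the log alone, uniformly over all logging mechanisms (Theorem 1).
- **Adaptivity.** For every mechanism, not knowing the mechanism costs only a factor $1+\epsilon$ in uniform data (Theorem 2).
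- **The worst-case budget.** The number of uniform ratings needed is bounded in terms of the history length alone, and we find its sharp exponential rate (Theorem 3).

## 2 Preliminary

### 2.1 Task Formulation

**Platform.** Let $n$ be large, let $d=d(n)\ge1$, and put $\rho=d/n$. We assume $d=o(\log n)$, except in Theorem 3(b). The numbers $n_1$ of users and $n_2$ of items are independent and uniform on the integers in $(n-n/\log n,\,n]$. A platform of size exactly $n$ is brought to this form by setting aside a vanishing fraction of its users and items.

Each user $u$ has a hidden type $x_u$ and each item $i$ a hidden type $y_i$. Types are independent and uniform on $[0,1]$, which can encode any distribution of latent features. We call users and items *nodes*, and write $\theta_v$ for the type of a node $v$ and $\Theta_V$ for the types of a set $V$.

**Biased log.** There is a fixed number $R$ of feedback values. A *logging mechanism* is any measurable map
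$$W:[0,1]^2\to\mathcal A=\{a\in[0,1]^R:\textstyle\sum_ra_r\le1\}.$$
Given the types, the log $Y$ has independent counts $Y_{uir}\sim\mathrm{Poisson}(\rho W_r(x_u,y_i))$. This is a marked, bipartite form of the sparse random graph model of [8]. Every node has at most $d$ events in expectation.

**Uniform data.** A *preference function* is any measurable $M:[0,1]^2\to[-1,1]$. Put $\mathbf M_{ui}=M(x_u,y_i)$. A uniform rating is a uniformly random pair $(u,i)$ with a $\pm1$ label of mean $\mathbf M_{ui}$. Given the types, the ratings are independent of each other and of the log.

A method outputs a matrix $\hat f\in[-1,1]^{n_1\times n_2}$. Let $\|A\|_s^s$ be the average of $|A_{ui}|^s$. Up to a constant, the true risk under squared loss is $\|\hat f-\mathbf M\|_2^2$.

**Benchmark.** The oracle knows $W$ and $M$ and sees the log. It is also told the types of a set $S$ of *seeds*, which contains each node independently with probability $n^{-1/2}$. The seeds only strengthen it, for instance by breaking symmetries of $W$. Our method never sees them. With $\mathcal O=(Y,S,\Theta_S)$, the oracle predicts
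$$G^M=\mathbb E[\mathbf M\mid\mathcal O].$$
The regret of a method, and the best worst-case regret with $N$ ratings, are
$$\mathrm{reg}(\hat f,M)=\mathbb E\big[\|\hat f-\mathbf M\|_2^2-\|G^M-\mathbf M\|_2^2\,\big|\,\mathcal O\big],\qquad \mathrm{OPT}_N=\inf_{\hat f}\sup_M\mathrm{reg}(\hat f,M).$$
The infimum is over methods that are given $W$, $\mathcal O$ and $N$ uniform ratings. The law of $\mathcal O$ does not involve $M$, so $\mathrm{OPT}_N$ is the best guarantee for the log actually in hand. A bound on $\mathbb E\sup_M\mathrm{reg}$ also bounds the ordinary excess risk for every fixed $M$.

**Conventions.** All asymptotic statements are uniform in $W$. A nonnegative quantity is *negligible* if its expectation is $O(n^{-c})$ for some constant $c>0$. Negligibility survives square roots and multiplication by deterministic factors $n^{o(1)}$, such as $e^{O(d)}$. Logarithms are natural, and mutual informations are conditional on $n_1,n_2$.

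### 2.2 Biases in Recommendation

Nothing links $W$ to $M$, so the four biases discussed in [1] are allowed in any combination.

**Selection bias.** The total rate $\sum_rW_r$ may depend on the preference in any way.

**Conformity bias.** The logged value may follow the reputation of an item, which is part of its type, instead of the taste of the user.

**Exposure bias.** The mechanism may vanish on any region. The case $R=1$ is positive-only feedback.

**Position bias.** The displayed position may be recorded in the feedback value, or it may act on $W$ unrecorded.

The model does not cover feedback loops in which earlier events change later rates.

## 3 A Universal Meta Model

### 3.1 The Bayes Set

The Bayes set is $\mathcal B=\{G^M:|M|\le1\}$. We compare sets of matrices by the Hausdorff distance $\mathrm{dist}$ induced by $\|\cdot\|_1$.

For a family $\phi=(\phi_v)$ of nonnegative functions on $[0,1]$ with integrals at most one, define the convex set
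$$\mathcal Z(\phi)=\Big\{\Big(\iint M(x,y)\phi_u(x)\phi_i(y)\,dx\,dy\Big)_{u,i}:|M|\le1\Big\}.$$
The *overlap* of a tuple $\mathbf u=(u_1,\dots,u_\ell)$ of users is $o_\phi(\mathbf u)=\int\prod_j\phi_{u_j}(x)\,dx$, and likewise for items.

Let $\pi_v$ be the posterior density of $\theta_v$ given the log and the seeds other than $v$. We will see that $\mathcal B$ is close to $\mathcal Z(\pi)$, and that overlaps determine such sets. An overlap of posteriors measures how plausible it is that several histories came from one type. The log contains only one history per user, so we need to pass from one history to several.

A user's *history* is the corresponding row $z$ of the log. For $w\in\mathcal A^{n_2}$, let $P_w$ be the law with independent coordinates $\mathrm{Poisson}(\rho w_{ir})$. Let $\nu_t$ be the law in which every mean is $\rho t$. Put $\nu=\nu_1$ and $b=\rho n_2R\le Rd$. Writing $|\cdot|$ for the sum of the absolute values of the coordinates and $w^z=\prod w_{ir}^{z_{ir}}$, we have
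$$\lambda_w(z):=P_w(z)/\nu(z)=e^{b-\rho|w|}w^z\le e^b.\tag{1}$$
Define a linear operator on bounded functions by
$$(T\lambda)(z_1,\dots,z_\ell)=e^{2(\ell-1)b}\,\mathbb E_{z'\sim\nu_{\ell-1}}\big[(-1)^{|z'|}\lambda(z_1+\dots+z_\ell+z')\big].$$
The Poisson generating function gives $\mathbb E(-w)^{z'}=e^{-(\ell-1)(b+\rho|w|)}$. Hence
$$(T\lambda_w)(z_1,\dots,z_\ell)=\prod_{j=1}^\ell\lambda_w(z_j).\tag{2}$$
By linearity, $T$ turns the density of one history of a random user into the joint density of $\ell$ independent histories of that same user. This is an extrapolation in the style of Good and Toulmin [9].

### 3.2 Link to Existing Strategies

If the $\phi_v$ are step functions, then $\mathcal Z(\phi)$ consists of the matrices
$$m_{ui}=a_u^\top\varphi\,a_i,$$
where $a_v$ lists the integrals of $\phi_v$ over the steps and $\varphi$ has entries in $[-1,1]$. In the framework of [1], this is an imputation meta model that is linear in its parameters. Its features are computed from the log and replace the one-hot identifiers.

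Propensity weighting, imputation, doubly robust learning and AutoDebias are all methods in the sense of Section 2.1. Lemma 3 shows that with at most $n^{1/20}$ uniform ratings, none of them beats the oracle by more than $o(1)$, however it is tuned.

## 4 The Algorithm

The algorithm has an integer parameter $p$ and a parameter $\delta\le1/4$. Put $\alpha=1/\log n$ and $\Lambda=e^{Rd}/\alpha=n^{o(1)}$. Steps 1–3 are described for users and are repeated, transposed, for items.

**Step 1: model the log.** Let $K=\lceil n^{1/3}\rceil$. A *block model* is a mechanism that is constant on the cells of the $K\times K$ grid and whose values are multiples of $1/n$. There are at most $(n+1)^{RK^2}$ of them. Define a law $\hat P$ on logs with $n$ rows and $n_2$ columns as follows.

1. Pick a block model uniformly and draw a log from it.
2. Pick $j\ge0$ with probability $2^{-j-1}$.
3. Add a random sign to a uniformly chosen coordinate, $j$ times independently.
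4. Replace negative coordinates by zero.

Every log has positive probability under $\hat P$.

**Step 2: estimate overlaps.** Let $\mathbf u$ consist of $\ell\le p$ distinct users with histories $z_1,\dots,z_\ell$. Let $\hat q$ be the $\hat P$-law of the next row, given that the first $n_1-\ell$ rows are those of the remaining users. Put $\hat\lambda=\min\{\hat q/\nu,e^b\}$ and
$$\hat o(\mathbf u)=\frac{(T\hat\lambda)(z_1,\dots,z_\ell)}{\prod_j\max\{\hat\lambda(z_j),\alpha\}}.\tag{3}$$
For tuples with repetitions put $\hat o=0$.

**Step 3: fit features.** Among all families of step functions $\hat\phi_u:[0,1]\to[0,\Lambda]$ with integrals at most one, choose one that minimizes
$$\sum_{\ell\le p}\ \operatorname*{avg}_{\mathbf u=(u_1,\dots,u_\ell)}|o_{\hat\phi}(\mathbf u)-\hat o(\mathbf u)|$$
to within $1/n$. The learned meta model is $\hat{\mathcal B}=\mathcal Z(\hat\phi)$.

**Step 4: use the uniform data.** Write $\mathbb E_G$ for expectation when the ratings are i.i.d. with a fixed mean matrix $G$. The minimax risk of a set $\mathcal C$ with $N$ ratings is
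$$r_N(\mathcal C)=\inf_{\hat f}\sup_{G\in\mathcal C}\mathbb E_G\|\hat f-G\|_2^2.$$
Fix $\tau\in(0,\delta]$ with $4\sqrt{h(\tau)/\delta}\le\delta$, where $h$ is the binary entropy. The *robust version* of an estimator with $N$ ratings runs it on every data set obtained by flipping at most $\tau N$ labels. It then selects one output by least squares on $\lfloor\delta N\rfloor$ further ratings.

Given $N$, put $N_1=\lfloor(1+\delta)N\rfloor$. The algorithm takes an estimator with $N_1$ ratings whose worst-case risk on $\hat{\mathcal B}$ is at most $r_{N_1}(\hat{\mathcal B})+\delta$, and runs its robust version. It uses at most $(1+\delta)^2N$ ratings.

## 5 Theoretical Analysis

We answer three questions. (1) Does the biased log determine the Bayes set? (2) What does ignorance of the mechanism cost in uniform data? (3) How much uniform data is needed in the worst case?

Put $\beta=\min\{1/e,1/R\}$ and
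$$\kappa=R\beta\log(1/\beta)=\begin{cases}R/e,&R\le2,\\ \log R,&R\ge3.\end{cases}$$
For $R=1$ this is the capacity of the peak-limited Poisson channel [16]. The function $a\mapsto\sum_r(a_r\log(a_r/\beta)-a_r+\beta)$ is convex and is at most $\kappa$ at the vertices of $\mathcal A$. Therefore
$$\mathrm{KL}(P_w\|\nu_\beta)\le\kappa d\quad\text{for every }w.\tag{4}$$
So a history carries at most $\kappa d$ nats about the types, also conditionally on some of the types and on other histories. Since $\theta_v$ is independent of the other types and of the events not involving $v$,
$$I(\theta_v;Y,\Theta_{-v})\le\kappa d.\tag{5}$$

### Addressing question (1)

The first lemma uses the soft covering argument of information theory [12].

**Lemma 1 (One model for all logs).** *Let $P$ be the law of a log with $n$ rows and $n_2$ columns under any mechanism. Then $\mathrm{KL}(P\|\hat P)\le n^{11/12+o(1)}$.*

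*Proof.* Measure the distance between two laws of logs by the least value of $\mathbb E|Y-Y'|$ over couplings. This is a metric.

Replace the uniform law of user types by the empirical law of $K$ independent uniform points. Given the item types, the rows are i.i.d. both before and after this change. By (1), the two laws of a row have expected total variation at most $e^{Rd}/\sqrt K$. The number of events in a row has second moment at most $2d^2$. Maximal coupling of each row and Cauchy–Schwarz bound the expected distance by
$$3dn\,(e^{Rd}/\sqrt K)^{1/2}=n^{11/12+o(1)}.$$
Fix $K$ points that attain this bound, and then do the same for the items. Rounding the $K^2$ values down to multiples of $1/n$ adds at most $Rd$. We obtain a block model, and a log $Y'$ drawn from it, with $\mathbb E|Y-Y'|\le n^{11/12+o(1)}$.

The random edits in Step 1 take $Y'$ to $Y$ with probability at least $(4Rn^2)^{-|Y-Y'|-1}$. Compare the joint law of $(Y',Y)$ under our coupling with its law under the construction of $\hat P$. The chain rule and data processing give
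$$\mathrm{KL}(P\|\hat P)\le RK^2\log(n+1)+(1+\mathbb E|Y-Y'|)\log(4Rn^2).\qquad\square$$

The next lemma is a version of the pinning argument of [10, 11].

**Lemma 2 (A few more seeds change nothing).** *Let $S'$ be a list of independent uniformly chosen users and items, of expected length at most $k$, independent of $S$. Let $V$ be a fixed set of nodes. Suppose that $(A,B,\Theta_V)$ is independent of $(S,S')$ and that $I(A;\Theta_V\mid B)\le\kappa d$. Then*
$$I(A;S',\Theta_{S'\cap V}\mid B,S,\Theta_{S\cap V})\le\kappa d\,k\,n^{-1/4}.$$

*Proof.* For a fixed set $U$, put $F(U)=I(A;\Theta_{U\cap V}\mid B)\in[0,\kappa d]$. By the chain rule, the left side equals $\mathbb EF(S\cup S')-\mathbb EF(S)$.

If $i$ is a uniform item, the density of the law of $S\cup\{i\}$ with respect to that of $S$ is the number of items in the set divided by $n_2n^{-1/2}$. By the binomial variance, the total variation between these laws is at most $n^{-1/4}$. The same holds for a uniform user. Adding the members of $S'$ one at a time gives total variation at most $kn^{-1/4}$. $\square$

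Put $\bar G^M_{ui}=\iint M\pi_u\pi_i$ and $\bar{\mathcal B}=\mathcal Z(\pi)$.

**Lemma 3 (Reduction to regression).** *There is a negligible function $\zeta$ of $\mathcal O$ such that, for every $M$ and every method that uses $W$, $\mathcal O$ and at most $2n^{1/20}$ uniform ratings,*
$$\|G^M-\bar G^M\|_1\le2\zeta,\qquad\big|\mathrm{reg}(\hat f,M)-\mathbb E_{\bar G^M}\|\hat f-\bar G^M\|_2^2\big|\le12\zeta.$$
*In particular, $\mathrm{dist}(\mathcal B,\bar{\mathcal B})\le2\zeta$, and $|\mathrm{OPT}_N-r_N(\bar{\mathcal B})|\le12\zeta$ for $N\le2n^{1/20}$.*

*Proof.* Take $N=\lfloor2n^{1/20}\rfloor$. Let $v_1,\dots,v_{2N+2}$ be the nodes of the $N$ rated pairs and of one uniform test pair. Given $\mathcal O$, compare the true law of these nodes and their types with an ideal law, in which the types are drawn independently from the $\pi_{v_j}$. Let $\zeta$ be the total variation between the two laws. It does not involve $M$.

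Reveal the types in order. For $v_j=v$, apply Lemma 2 with $A=\theta_v$, $B=Y$, $V$ the set of all other nodes, and $S'=(v_1,\dots,v_{j-1})$. Its hypothesis follows from (5). The event $v\in S\cup S'$ has probability $O(n^{-1/2})$. By Pinsker's inequality, step $j$ contributes $O(\sqrt{dN}\,n^{-1/8})$ to $\mathbb E\zeta$. Summing over $j$ gives $\mathbb E\zeta=O(\sqrt d\,n^{-1/20})$.

The marginal of the test pair gives the first inequality. Under the ideal law, the ratings are i.i.d. with mean matrix $\bar G^M$ and are independent of the test pair and its types. The ideal risk of any method is therefore $\mathbb E_{\bar G^M}\|\hat f-\bar G^M\|_2^2$ plus a term that does not depend on the method. True and ideal risks differ by at most $4\zeta$. Apply this to $\hat f$ and to $G^M$, and use $\|G^M-\bar G^M\|_2^2\le4\zeta$. $\square$

Let $q_u(z\mid x)$ be the law of the history $z_u$ of user $u$, given $x_u=x$ and the part of $\mathcal O$ that does not concern $u$. Put $q_u(z)=\int q_u(z\mid x)\,dx$. Bayes' rule gives $\pi_u(x)=q_u(z_u\mid x)/q_u(z_u)$. Define
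$$\phi_u(x)=\frac{q_u(z_u\mid x)}{\max\{q_u(z_u),\alpha\nu(z_u)\}},$$
and likewise for items. By (1), $\phi_u\le\min\{\pi_u,\Lambda\}$. Also $\phi_u=\pi_u$ unless $q_u(z_u)<\alpha\nu(z_u)$, which has probability at most $\alpha$. Hence
$$\mathbb E\,\mathrm{dist}(\bar{\mathcal B},\mathcal Z(\phi))\le2\alpha.\tag{6}$$

**Lemma 4 (Overlaps can be read from the log).** *Fix $\ell$, and let $\mathbf u$ be a uniform $\ell$-tuple of users. Then $|\hat o(\mathbf u)-o_\phi(\mathbf u)|$ is negligible, and $\mathbb E\,o_\phi(\mathbf u)\le1+o(1)$. The same holds for items.*

*Proof.* Tuples with repetitions contribute $O(\Lambda^\ell/n)$, so fix distinct users, with types $x_j$ and histories $z_j$. Let $V$ be the set of all other nodes, and let $Y^-$ and $\mathcal O^-$ be the parts of $Y$ and $\mathcal O$ that concern only $V$. Let $q(z\mid x)$ be the law, given $\mathcal O^-$, of the history of a new user of type $x$. Put $q(z)=\int q(z\mid x)\,dx$ and $\lambda=q/\nu\le e^b$.

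*(i) The learner can predict one history.* Fix $n_2$ and extend the platform to $n$ users. By the chain rule and (5), the seeds carry at most $2\sqrt n\,\kappa d$ nats about the log. With Lemma 1, this gives
$$\mathbb E\,\mathrm{KL}(P_{Y\mid S,\Theta_S}\|\hat P)=\mathrm{KL}(P\|\hat P)+I(Y;S,\Theta_S)\le n^{11/12+o(1)}.$$
Expand the left side row by row, as in [13]. By convexity, the term of row $m+1$ can only decrease if we forget the seeds among the users after the first $m$. It then equals $\mathbb E\,\mathrm{KL}(q\|\hat q)$ for $n_1-\ell=m$. Since $n_1$ is uniform on about $n/\log n$ values, $\mathrm{KL}(q\|\hat q)$ is negligible. By Pinsker's inequality and $0\le\lambda,\hat\lambda\le e^b$, so is $\|\hat\lambda-\lambda\|_{L^2(\nu)}$.

*(ii) Histories are nearly independent.* A history of type $x$ can be generated by drawing $\mathrm{Poisson}(\rho n_2)$ uniform items and keeping each, with feedback value $r$, with probability $W_r(x,y_i)$. Thus $\ell-1$ histories can be generated from their users' types, independent coins, and the types of a list $S'$ of expected length at most $\ell d$.

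Apply Lemma 2 with $A=(x_j,z_j)$ and $B=Y^-$, using (4). By data processing,
$$I\big(x_j,z_j;(x_k,z_k)_{k\ne j}\mid\mathcal O^-\big)\ \text{is negligible}.\tag{7}$$

Now let $z'_1,\dots,z'_\ell$ be histories of one new user of type $x$, independent given all types. The same argument with $A=z'_j$ and $B=(Y^-,x)$ shows that $I(z'_j;z'_{<j}\mid x,\mathcal O^-)$ is negligible. By (2), the density of $(z'_1,\dots,z'_\ell)$ given $\mathcal O^-$ is $T\lambda$. Pinsker's inequality therefore shows that
$$\|T\lambda-J\|_{L^1(\nu^{\otimes\ell})}\ \text{is negligible, where }J(z_1,\dots,z_\ell)=\int\prod_j\frac{q(z_j\mid x)}{\nu(z_j)}\,dx.\tag{8}$$

*(iii) One kernel serves all $\ell$ users.* Put $\psi_z(x)=q(z\mid x)/\max\{q(z),\alpha\nu(z)\}$. For $g,g'\ge0$, $c>0$, $m=\max\{\int g,c\}$ and $m'=\max\{\int g',c\}$, the triangle inequality gives $\int|g'/m'-g/m|\le(2/m')\int|g'-g|$. Apply this with $g'=q_{u_j}(z\mid\cdot)$ and $g=q(z\mid\cdot)$, and average over $z=z_j\sim q_{u_j}$:
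$$\mathbb E\int|\phi_{u_j}-\psi_{z_j}|\le2\,\mathbb E\sum_z\int|q_{u_j}(z\mid x)-q(z\mid x)|\,dx.$$
The right side is negligible by (7) and Pinsker's inequality. Both $\phi_{u_j}$ and $\psi_{z_j}$ are bounded by $\Lambda$, so $o_\phi(\mathbf u)$ differs negligibly from
$$\tilde o=\int\prod_j\psi_{z_j}(x)\,dx=\frac{J(z_1,\dots,z_\ell)}{\prod_j\max\{\lambda(z_j),\alpha\}}.\tag{9}$$
By (7), the law of $(z_1,\dots,z_\ell)$ given $\mathcal O^-$ is within negligible total variation of $q^{\otimes\ell}$. Since $\sum_zq(z)\psi_z(x)\le1$ and $\tilde o\le\Lambda^\ell$, we get $\mathbb E\tilde o\le1+o(1)$. This proves the second claim.

*(iv) Extrapolation is stable.* Under $\nu^{\otimes\ell}$, the argument $z_1+\dots+z_\ell+z'$ in the definition of $T$ has law $\nu_{2\ell-1}$. Also $\mathbb E_\nu(\nu_t/\nu)^2=e^{(t-1)^2b}$. Cauchy–Schwarz gives
$$\|T\hat\lambda-T\lambda\|_{L^1(\nu^{\otimes\ell})}\le e^{O(d)}\|\hat\lambda-\lambda\|_{L^2(\nu)}.$$
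By (i) and (8), $\|T\hat\lambda-J\|_{L^1(\nu^{\otimes\ell})}$ is negligible.

Given $\mathcal O^-$, the actual histories have density at most $e^{\ell b}$ with respect to $\nu^{\otimes\ell}$. So the numerators of (3) and (9) differ negligibly, and by (i) so do the denominators. The numerators are at most $e^{O(d)}$ in absolute value and the denominators are at least $\alpha^\ell$. Hence $|\hat o(\mathbf u)-\tilde o|$ is negligible. $\square$

**Theorem 1 (The biased log determines the Bayes set).** *For every $\epsilon>0$ there is a $p$ such that, for all large $n$ and every logging mechanism,*
$$\mathbb E\,\mathrm{dist}(\hat{\mathcal B},\mathcal B)\le\epsilon.$$

*Proof.* By Lemma 3 and (6), it suffices to compare $\mathcal Z(\hat\phi)$ with $\mathcal Z(\phi)$. Averages of the $\phi_v$ over fine partitions are admissible in Step 3, and their overlaps converge to those of $\phi$. By Lemma 4 and the triangle inequality, the overlaps of $\hat\phi$ and $\phi$ differ negligibly on average. They are bounded by $\Lambda^p$, so for each $\ell\le p$ the following average over $\ell$-tuples is negligible:
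$$\Delta_\ell=\operatorname*{avg}_{\mathbf u,\mathbf i}\big|o_\phi(\mathbf u)o_\phi(\mathbf i)-o_{\hat\phi}(\mathbf u)o_{\hat\phi}(\mathbf i)\big|.$$

The Hausdorff distance between bounded convex sets is the largest difference of their support functions on the dual unit ball. For $F\in[-1,1]^{n_1\times n_2}$, put
$$H(x,y)=\operatorname*{avg}_{u,i}F_{ui}\phi_u(x)\phi_i(y),$$
and define $\hat H$ from $\hat\phi$ in the same way. The two support functions at $F$ are $\iint|H|$ and $\iint|\hat H|$. Expanding the power gives
$$\iint H^\ell=\operatorname*{avg}_{\mathbf u,\mathbf i}\Big(\prod_jF_{u_ji_j}\Big)o_\phi(\mathbf u)o_\phi(\mathbf i).$$
Hence $|\iint H^\ell-\iint\hat H^\ell|\le\Delta_\ell$ for every $F$. Also $\iint H^p\le m$, where $m$ is the product of the average user overlap and the average item overlap of order $p$.

Fix $\eta\in(0,1)$ and a polynomial $\chi$ within $\eta$ of $|t|$ on $[-2,2]$. For a large enough even $p\ge\deg\chi$,
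$$\big||t|-\chi(t)\big|\le\eta(1+t^p)\quad\text{for all real }t.$$
It follows that
$$\mathrm{dist}(\mathcal Z(\phi),\mathcal Z(\hat\phi))\le2\eta(1+m)+C_\eta\sum_{\ell\le p}\Delta_\ell.$$
By Lemma 4 and Markov's inequality for each factor of $m$, we have $m\le\eta^{-2/3}$ with probability at least $1-2\eta^{1/3}-o(1)$. The distance never exceeds $2$, so its expectation is at most $8\eta^{1/3}+o(1)$. Take $\eta$ small. $\square$

The theorem includes constant $d$, where each node reveals only a bounded amount of information about its type. It needs no smoothness, low rank or positivity of $W$.

### Addressing question (2)

Closeness of two sets does not by itself make a large sample from one look like a sample from the other. The robust version handles this by listing and validating, a device related to the reduction in [14].

**Lemma 5 (Transfer between close sets).** *Let $\mathcal C,\mathcal C'\subseteq[-1,1]^{n_1\times n_2}$. If an estimator with $N$ ratings has risk at most $r$ on $\mathcal C$, then its robust version has risk at most $r+\delta+C_\delta\,\mathrm{dist}(\mathcal C,\mathcal C')$ on $\mathcal C'$.*

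*Proof.* Let the data come from $G'\in\mathcal C'$, take $G\in\mathcal C$, and put $s=\|G-G'\|_1$. Couple the first $N$ ratings with ratings from $G$ so that $Ns/2$ labels differ in expectation. More than $\tau N$ differ with probability at most $s/(2\tau)$. Otherwise the list contains the output of the estimator on the ratings from $G$. The best member of the list thus has expected squared distance to $G'$ at most $r+4s+2s/\tau$.

If $\tau N<1$, the list has one member. Otherwise it has at most $e^{Nh(\tau)}$ members, and there are at least $\delta N/2$ validation ratings. Losses lie in $[0,4]$, so by Hoeffding's maximal inequality the selection adds at most $4\sqrt{h(\tau)/\delta}\le\delta$ in expectation. Take the infimum over $G$. $\square$

**Theorem 2 (Optimal use of uniform data for every mechanism).** *Let $0<\epsilon\le1$. For suitable $\delta$ and $p$, all large $n$, and every $N\le n^{1/20}$, the algorithm uses only the log and at most $(1+\epsilon)N$ uniform ratings. For every logging mechanism, it satisfies*
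$$\sup_M\mathrm{reg}(\hat f,M)\le\mathrm{OPT}_N+\xi,$$
*where $\xi\ge0$ and $\mathbb E\xi\le\epsilon$.*

*Proof.* Take $\delta=\epsilon/4$, so that $(1+\delta)^2\le1+\epsilon$. Put $s=\mathrm{dist}(\hat{\mathcal B},\bar{\mathcal B})$. Lemma 5, applied from $\bar{\mathcal B}$ to $\hat{\mathcal B}$, gives
$$r_{N_1}(\hat{\mathcal B})\le r_N(\bar{\mathcal B})+\delta+C_\delta s.$$
Applied in the other direction, it shows that the estimator of Step 4 has risk at most $r_N(\bar{\mathcal B})+3\delta+2C_\delta s$ on $\bar{\mathcal B}$. Two uses of Lemma 3 give the claim with $\xi=3\delta+2C_\delta s+24\zeta$. By Theorem 1 and Lemma 3, we can choose $p$ so that $\mathbb E\xi\le\epsilon$ for large $n$. $\square$

The method therefore exploits whatever structure the mechanism has. For example, if $W$ is a step function with $K_1\times K_2$ steps, then $\bar{\mathcal B}$ has dimension at most $K_1K_2$. Then $O_\epsilon(K_1K_2)$ ratings suffice for regret $\epsilon$, and the method is not told $K_1$ or $K_2$. Moreover, $r_N(\hat{\mathcal B})$ depends only on the log, so the size of the random experiment can be planned before it is run.

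### Addressing question (3)

**Theorem 3 (The worst-case budget).**

*(a) For every $\epsilon>0$ there is a constant $C=C(\epsilon,R)$ such that, for all large $n$, the algorithm with at most*
$$C\exp\big(2\kappa d+C\sqrt d\big)$$
*uniform ratings satisfies $\mathbb E\sup_M\mathrm{reg}(\hat f,M)\le\epsilon$ for every logging mechanism.*

*(b) For every $\gamma\in(0,1)$ there is an $\epsilon_0>0$ with the following property. Let $d\to\infty$ with $d=O(\log n)$. For all large $n$ there is a mechanism under which every method with*
$$N\le\tfrac1{18}\min\{e^{(1-\gamma)\kappa d},n\}^2$$
*uniform ratings has expected regret at least $\epsilon_0$ for some fixed $M$. This holds even if the method knows the mechanism and all the types.*

*Proof of (a).* By symmetrization and contraction, least squares over a class with values in $[-1,1]$ has expected excess risk at most eight times the Rademacher complexity of the class [15, Ch. 26]. For $\bar{\mathcal B}$, this complexity is
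$$\mathbb E\iint\Big|\frac1N\sum_{l=1}^N\sigma_l\pi_{u_l}(x)\pi_{i_l}(y)\Big|\,dx\,dy,$$
where the expectation is over the uniform pairs and independent signs $\sigma_l$. Replace each $\pi_v$ by $\pi_v\mathbf 1[\pi_v\le Q]$, whose square has integral at most $Q$. By Cauchy–Schwarz, the expression becomes at most $Q/\sqrt N$. Averaged over $\mathcal O$, the replacement costs at most $\Pr[\pi_u(x_u)>Q]+\Pr[\pi_i(y_i)>Q]$.

Let $P_w$ be the law of $z=z_u$ given all types. Then
$$\pi_u(x_u)=\frac{P_w(z)}{\nu_\beta(z)}\cdot\frac{q_u(z\mid x_u)}{P_w(z)}\cdot\frac{\nu_\beta(z)}{q_u(z)}.$$
Each of the last two factors has mean at most one. Given the types, the logarithm of the first has mean at most $\kappa d$ by (4). Its variance is $\rho\sum w_{ir}\log^2(w_{ir}/\beta)\le C_Rd$. Take
$$Q=\eta^{-2}\exp\big(\kappa d+\sqrt{C_Rd/\eta}\big).$$
The inequalities of Markov and Chebyshev give $\Pr[\pi_u(x_u)>Q]\le3\eta$, and likewise for items. With $N=\lceil Q^2/\eta^2\rceil=n^{o(1)}$ we obtain $\mathbb E\,r_N(\bar{\mathcal B})\le56\eta$. Take $\eta$ small and apply Lemma 3 and Theorem 2.

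*Proof of (b).* We use random coding to hide one of $K=\lceil e^{(1-\gamma)\kappa d}\rceil$ keys in the history of every item and of a constant fraction of the users.

*The mechanism.* Let $\eta>0$ be a small constant depending on $\gamma$ and $R$, and let $m=\lceil d^{1/3}\rceil$. A user has a uniform *tag* $t\in[m]^{12}$ and a uniform *key* $k\in[K]$. An item has a uniform *group* $g\in[12]$ and a uniform key $k'\in[K]$. These are all independent.

A user is *special* if $t_1\le\eta m$, and *ordinary* otherwise. The *label* $a$ of a user is the key if the user is special and the tag otherwise. The label of an item is its key. For large $d$, every label has probability at most $d^{-4}$.

Draw a table $c(a,k')\in\mathcal A$ with independent entries. Each entry equals each basis vector $e_r$ with probability $\beta$, and is zero otherwise. Put
$$W=(1-\eta)\,c(a,k')+\frac\eta2\Big(\frac g{12}+\frac{t_g}m\Big)e_1.$$
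Call the table *balanced* if every row average and column average of its first coordinate, weighted by the label probabilities, is within $d^{-1/2}$ of $\beta$. By Hoeffding's inequality, this fails with probability at most $e^{O(d)-2d^3}$.

*Decoding.* Explore the log to depth four from a node, generating each history by thinning as in Lemma 4(ii). Some node is encountered twice with probability $O(d^8/n)=o(1)$. So we may work on the branching tree in which the children of each node form a Poisson process with intensity given by $W$. We decode from the leaves upward in four stages.

1. The group of an item is read from its number of children with feedback value 1. For a balanced table, the Poisson means for different groups are $\Omega(d)$ apart. The error probability is $e^{-\Omega(d)}$.
2. The digit $t_g$ of a user is read from its number of children in group $g$ with value 1. The mean is determined by $(g,t_g)$ up to $\sqrt d$, and adjacent digits are $\Omega(d^{2/3})$ apart. The error probability is $e^{-\Omega(d^{1/3})}$.
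3. The key of an item is decoded from the labels of its ordinary children.
4. The key of a special user is decoded from the labels of its children.

In stages 3 and 4, put $\tilde c_r=(1-\eta)c_r+\eta\beta$. The *score* of a candidate key is the product of $\tilde c_r/\beta$ over the children used. Here $r$ is the feedback value of the child, and the table entry is indexed by the candidate and the child's label. We choose the key with the largest score.

We bound the error on average over the table, assuming for now that the children's labels are known. These labels are distinct with probability $1-O(d^{-2})$. In that case the score of each wrong key has conditional mean one, because its table entries are independent of the children. So all wrong scores are below $Kd^2$ with probability $1-O(d^{-2})$.

The logarithm of the true score is a sum of independent terms, one for each label. For small $\eta$, its mean is at least
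$$(1-\eta-o(1))\,d\,\Big[(1-\eta)R\beta\log\frac{1-\eta}\beta-\eta\log\frac1\eta\Big]\ge(1-\gamma/2)\kappa d.$$
Each term is bounded in absolute value by a constant times a Poisson variable of mean at most one, and these means sum to at most $d$. The fourth central moment of the sum is therefore $O(d^2)$. So the true score exceeds $Kd^2$ with probability $1-O(d^{-2})$.

Since $\sum_rW_r\le1$, the expected number of wrongly decoded children of a node is at most $d$ times the error probability for a node of random type. The total error is thus $O(d^{-2})$ after stage 3 and $O(d^{-1})$ after stage 4. Fix a table for which the tag of a user, the key of a special user and the key of an item are decoded with probability $1-o(1)$.

*The preferences.* Let $M=\sigma(k,k')$ for special users and $M=0$ for ordinary users, where the $\sigma(k,k')$ are independent random signs. The oracle is at least as accurate as the decoder, so its risk is $o(1)$ for every $\sigma$.

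A given uniform rating has the same two keys as the test pair with probability at most $(1/n_1+1/K)(1/n_2+1/K)\le9/\min\{K,n\}^2$. So with probability at least $1/2$ no rating does, independently of whether the test user is special. In that case the sign at the test pair is independent of everything the method sees. Its risk, averaged over $\sigma$, is at least $\eta/2-o(1)$. Take $\epsilon_0=\eta/3$. $\square$

For bounded $d$, a constant number of uniform ratings thus matches the oracle on arbitrarily large platforms, under every bias in the model. For positive-only feedback the budget is $\exp(2d/e+O_\epsilon(\sqrt d))$. Part (b) also explains our standing assumption: a budget of $n^{o(1)}$ suffices when $d=o(\log n)$, and does not when $d$ is of order $\log n$.

## 6 Related Work

**Debiasing with uniform data.** The problem, and the idea of letting uniform data choose the correction, come from AutoDebias [1] and from Wang et al. [4]. Liu et al. [5] use uniform data for distillation. Li et al. [6] observe that bi-level methods remain biased when their models are misspecified, and add balancing weights. These works do not compare with the Bayes oracle or give matching lower bounds on uniform data. Jedra et al. [7] use latent factors shared by the observation pattern and the outcomes to improve matrix completion. We also rely on shared hidden types, but assume neither low dimension nor unbiased logged values.

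**Learning from several views.** Tosh, Krishnamurthy and Hsu [17] and Lee et al. [18] show that features learned from paired views support linear prediction of a label. This is the closest precedent for Theorem 1. They assume redundancy or conditional independence of the views, and learn from independent unlabeled examples. Here there is one dependent log and one history per node, and that history need not determine the type. Identifying a mixture from grouped observations is studied in [19]. The description of posterior information by a convex set goes back to Blackwell [20].

**Empirical Bayes and random graphs.** Competing with an oracle that knows the prior is the program of Robbins [21]. Graphon estimation [22] aims to recover the matrix of rates, which requires growing degrees. Theorem 1 recovers the set of optimal predictions, which remains possible at bounded degree.

## 7 Conclusion and Future Work

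For sparse logs, universal debiasing with a small uniform set is possible. The biased log determines the ideal meta model, and one method uses uniform data essentially as well as any method that knows the logging mechanism. The worst-case budget is governed by the information in one user history and one item history, and not by the size of the platform.

Several questions remain. The algorithm sums over exponentially many configurations, and the guarantees apply only to very large platforms, so it would be valuable to find an efficient version that competes with efficient oracles. The parameter $d$ bounds the peak rate, which is pessimistic under heavy-tailed popularity. Finally, the analysis does not cover biases that evolve in response to the recommender itself.
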